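# The Cost of Sensor Outage in Distributed Functional Compression over Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that observe jointly Gaussian data can deliver the Bayes estimate of a scalar target with one use of a Gaussian multiple access channel (GMAC), however many sensors there are. We ask what this costs when up to $t$ sensors may fail, the others are not told, and the receiver must still approach the Bayes estimate from the surviving data. Cost is measured in channel uses per unit of distortion exponent. For $N$ sensors of dimension $M$ and almost every covariance, we determine it over all codes in two regimes. With many sensors and any $t\ge2$ it is exactly $(NM+1)/2$. Thus two outages cost as much as arbitrarily many, and the advantage of the GMAC over orthogonal channels falls from a factor $N$ to less than two. For scalar sensors one outage already has this effect. With high-dimensional sensors the cost is exactly $\sum_{j\le t}\binom{N-1}{j}$, and the factor $N$ survives. In the first regime, fixed smooth encoders have an error floor unless they use $(1-o(1))NM$ channel uses.

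**Index Terms.** Distributed functional compression, sensor outage, over-the-air computation, interference alignment, Brascamp–Lieb inequality.

## I. Introduction

Saidutta, Abdi and Fekri [1] train sensors and an edge router to compute a target function over wireless channels. They then switch off some sensors at test time and leave the other encoders unchanged. On orthogonal channels the router compensates with a product-of-experts decoder, and on the GMAC it rescales the received sum. Their evidence for both remedies is experimental.

This suggests the question, "How much communication does it take for one set of encoders to remain optimal whichever sensors fail?" The difficulty is that an outage changes the function to be computed. When observations are correlated, the surviving ones should be reweighted, but the GMAC has already added them together. We study this question for Gaussian sources.

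### A. Related Work

**Computation over the GMAC:** Superposition computes a fixed sum or nomographic function efficiently [2]–[4], and degrees of freedom for fixed sums are studied in [5]. Robust distributed source coding [6], [7] allows encoders to fail, but its decoder receives the surviving messages separately.

**Linear computation broadcast:** The closest result is due to Yao and Jafar [8]. They broadcast $d$-dimensional data over a large finite field to users with generic linear demands and side information. If each user wants one form and knows at least $M$, the cost is at most $d/(M+1)$ for any number of users. Our converse turns outage patterns into such users. For scalar sensors our value $1+(N-1)/2$ is the one their formula suggests. For vector sensors with $d=NM$, their formula would suggest a cost below $N+1$, whereas we find $(NM+1)/2$. The reason is that our demands are not generic: they all come from one symmetric matrix. Sun [9] treats generic distributed linear computation over finite fields, and Tan and Jafar [10] optimize linear transceivers for Gaussian computation broadcast.

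**Techniques:** Alignment along monomials is due to [11], [12], and our arithmetic assumption is modeled on those in [13], [14]. Our dimension count extends the one behind the Ledermann bound of factor analysis [15]. The converse uses the entropic Brascamp–Lieb inequality [16], [17].

### B. Contributions

1. We construct one-shot encoders that serve all outage patterns at cost $(NM+1)/2$, under an explicit condition on the covariance.
2. We prove converses for arbitrary encoders and block lengths. They are tight for many sensors and for high-dimensional sensors, and they give the order of the cost for every fixed $t$.
3. We show that fixed smooth encoders, including neural networks, can save only a vanishing fraction of the raw dimension in the many-sensor regime.
4. We show that Gauss–Markov sensors have cost $N-1$, so the explicit condition cannot be dropped.

*Notations:* $[N]=\{1,\dots,N\}$. A set of sensors used as a subscript on $X$, $w$, $z$ or $\Theta$ selects all coordinates of those sensors. Logarithms are natural, $h$ is differential entropy, and $\|x\|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z$.

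## II. Functional Compression under Sensor Outage

There are $N\ge2$ sensors, and sensor $n$ observes $X_n\in\mathbb R^M$. Put $d=NM$ and $X=(X_1,\dots,X_N)$. The target $V$ is a scalar, and $(V,X)$ is centered Gaussian with positive definite covariance $C$, indexed by $0,\dots,d$. Write
$$\Theta=\operatorname{Cov}(X)^{-1},\qquad \mathbb E[V\mid X]=w^\top X .$$
Only $(\Theta,w)$ will matter. "Almost every source" refers to Lebesgue measure on $C$, or equivalently on $(\Theta,w)$.

A code acts on a block of $m$ independent samples and spends $K$ channel uses per sample. Sensor $n$ has a measurable encoder $g_n$ with average power at most $P$ per use. A set $T\subset[N]$ with $|T|\le t$ is in outage, where $0\le t\le N-1$. The router knows $T$ and the sensors do not. All channel noise is independent standard Gaussian.

*1) Gaussian MAC:* The router receives
$$Y_T=\sum_{n\notin T}g_n(X_n)+Z\in\mathbb R^{mK}.$$

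*2) Orthogonal AWGN channel:* Here $N$ divides $K$, and the router receives $g_n(X_n)+Z_n\in\mathbb R^{mK/N}$ for each $n\notin T$.

The best estimate from the surviving data is $\mu_T=\mathbb E[V\mid X_{T^c}]$. The mean square error of the router's output $\hat V_T$ exceeds that of $\mu_T$ by $\mathbb E(\hat V_T-\mu_T)^2$. The *excess distortion* of a code is the maximum of this quantity over $|T|\le t$, averaged per sample. Let $\Delta_t(K,P)$ be its infimum over all codes and block lengths on the GMAC.

**Definition 1.** We write $R_t\le r$ if $\Delta_t(K,P)\le P^{-K/r+o(1)}$ as $P\to\infty$ for every $K$. We write $R_t\ge r$ if $\Delta_t(K,P)\ge P^{-K/r-o(1)}$ for every $K$. When both hold, the *cost* is $R_t=r$. The cost $R_t^\perp$ on orthogonal channels is defined in the same way.

One sum costs $1$, and sending all the raw data costs $d$.

Since $\mathbb E[X_T\mid X_{T^c}]=X_T-\Theta_{TT}^{-1}(\Theta X)_T$, we have
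$$\mu_T=c_T^\top X,\qquad c_T=w-\Theta a_T, \tag{1}$$
where $a_T\in\mathbb R^d$ equals $\Theta_{TT}^{-1}w_T$ on $T$ and is zero elsewhere. The vector $c_T$ vanishes on $T$.

## III. Two Encoding Methods

Both methods use the GMAC to add digits without carries, a standard device (see [4]).

**Lemma 1.** Suppose that each sensor holds $G$ digits in $\{0,\dots,Q-1\}$, and let $U>0$. With $K$ uses and power $U^2(NQ)^{2\lceil G/K\rceil}$, the router recovers the $G$ digit sums over the active sensors with error probability at most $2K\exp(-U^2/8)$. Consequently, for fixed $F_n\in\mathbb R^{k\times M}$, it can estimate $\sum_{n\notin T}F_nX_n$ for every $T$ with mean square error $P^{-K/k+o(1)}$.

The proof is in Appendix A.

### A. Method 1: Interpolation over outage patterns

Each sensor is active in exactly
$$\Lambda_t=\sum_{j=0}^t\binom{N-1}{j}$$
patterns. We use a general-position argument familiar from index coding [18].

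**Theorem 1.** For every source, $R_t\le\Lambda_t$ and $R_t^\perp\le N\min\{M,\Lambda_t\}$.

*Proof.* Choose vectors $\psi_T\in\mathbb R^{\Lambda_t}$, for $|T|\le t$, any $\Lambda_t$ of which are independent. For each $n$, solve for $F_n$ in the $\Lambda_t$ equations $\psi_T^\top F_n=(c_T)_n^\top$, $T\not\ni n$. Then $\mu_T=\psi_T^\top\sum_{n\notin T}F_nX_n$, and Lemma 1 applies. On orthogonal channels, sensor $n$ sends the shorter of $X_n$ and $F_nX_n$, using Lemma 1 with one sensor. ∎

### B. Method 2: Aligned residues

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the off-diagonal entries of $C$.

- **Assumption 1.** None of the variances $C_{11},\dots,C_{dd}$ lies in $\mathbb F$.

Since $\mathbb F$ is countable, this holds for almost every source.

**Theorem 2.** Under Assumption 1, $R_t\le(d+1)/2$ for every $t$, with block length one.

The proof is in Appendix B. The sensors convey fractional parts of many multiples of the coordinates of $C^{-1}x$, where $x$ is the data with zeros in the missing positions. These residues carry only half the information needed to recover a coordinate. Each missing position supplies a linear equation that doubles the number of residues known for that coordinate, and these are exactly the coordinates that the router needs.

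## IV. Optimality Results

Define
$$\rho(v)=\min\Big\{vM,\ \sum_{j=1}^t\binom vj\Big\},\qquad u=\min\{v\ge1:\rho(v)=vM\},$$
with $u=\infty$ if there is no such $v$. If $M=1$ and $t\ge1$, then $u=1$. If $t\ge2$, then $u\le2M-1$.

### A. Arbitrary encoders

**Theorem 3.** For almost every source, the following hold.

1. $R_t\ge\min\{\rho(v)+1,\ (N-v)M\}$ for every $0\le v<N$.
2. If $M\ge\Lambda_t$, then $R_t=\Lambda_t$.
3. If $N\ge9u$, then $R_t=(NM+1)/2$.
4. $R_t^\perp=N\min\{M,\Lambda_t\}$.

The proof is in Appendix D. A genie that reveals $X_T$ lets the router simulate the outage of $T$. So the signal received when *nobody* fails must already contain the corrections for all patterns. By (1), and a rank computation, the corrections within a group $A$ of $u$ sensors determine all of $(\Theta X)_A$.

**Remark 1.** Take $v=\lfloor N/2\rfloor$ in part 1 and compare with Theorems 1 and 2. For every $N$ and $M$, the cost is within a factor depending only on $t$ of $\min\{N^t,NM\}$. The same choice gives $R_t=(N+1)/2$ when $M=1$, $t\ge1$ and $N$ is odd. For $t=1$, taking $v+1=\lfloor (N+1)M/(M+1)\rfloor$ gives the third row of Table I.

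**Table I.** Costs for almost every source.

| Regime | GMAC | Orthogonal |
|---|---|---|
| $t=0$ | $1$ | $N$ |
| $M=1$, $t\ge1$, and $N\ge9$ or $N$ odd | $(N+1)/2$ | $N$ |
| $t=1$ | between $\lfloor\frac{(N+1)M}{M+1}\rfloor$ and $N$ | $N\min\{M,N\}$ |
| $t\ge2$, $N\ge18M$ | $(NM+1)/2$ | $NM$ |
| $M\ge\Lambda_t$ | $\Lambda_t$ | $N\Lambda_t$ |

### B. Fixed smooth encoders

The encoders of Theorem 2 oscillate faster as $P$ grows. We now consider encoders that are fixed and merely amplified.

- **Assumption 2.** Each $\phi_n:\mathbb R^M\to\mathbb R^K$ is measurable, and is continuously differentiable on some nonempty open set.

This covers linear maps and finite networks with ReLU or smooth activations.

**Theorem 4.** Let $u\le N$. For almost every source, if the $\phi_n$ satisfy Assumption 2 and
$$K<NM-M\big(u+\sqrt{2uN}\big),$$
then there is a $T$ with $|T|\le t$ for which $\mu_T$ is not almost surely a function of $\sum_{n\notin T}\phi_n(X_n)$.

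The proof is in Appendix E. Such encoders have positive excess distortion even without channel noise, so they have an error floor at every power. For fixed $M$ and $t\ge2$, avoiding the floor takes $NM-O(\sqrt N)$ uses. Method 2 reaches excess distortion $P^{-1+o(1)}$ with about half as many.

## V. Examples

### A. Varying the number of outages

The experiments of [1] use up to $N=16$ sensors, each with $M=768$ inputs. For almost every Gaussian source of these dimensions, Theorem 3 gives the costs $1,\ 16,\ 121,\ 576$ for $t=0,1,2,3$.

### B. Varying the correlation structure

Suppose that the sensors are conditionally independent given $V$, the model that motivates a product of experts. Their log-likelihoods add, so $\mu_T=\kappa_T\sum_{n\notin T}f_n^\top X_n$ for fixed vectors $f_n$ and scalars $\kappa_T$. One channel use and a rescaling then serve every pattern. Markov dependence gives the opposite extreme.

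**Theorem 5.** Let $M=1$ and $t\ge1$. Suppose that $\Theta$ is tridiagonal with all $\Theta_{n,n+1}\ne0$, and that all $w_n\neq0$. Then $R_t=N-1$.

The proof is in Appendix F. For $N\ge4$ this exceeds $(N+1)/2$, so Assumption 1 cannot be dropped from Theorem 2.

Now add independent observation noise of variance $\sigma^2$ at each sensor. This leaves $\mathbb F$ unchanged. Hence, for all but countably many $\sigma^2>0$, however small, the noisy source has cost at most $(N+1)/2$.

### C. Fixed power and accuracy

The loss is not only a high-power effect. Let $M=1$ and let $N$ be even. Let $\Pi$ be the permutation matrix of a pairing $\pi$ of the sensors, and take
$$\Theta=I+\tfrac12\Pi+\mathbf 1\mathbf 1^\top,\qquad w=\mathbf 1 .$$
Then $\operatorname{Var}\mu_\emptyset=N/(N+\frac32)$ and $\operatorname{Var}X_n\le2$. Uncoded transmission gives $\Delta_0(1,P)\le2/P$. In contrast, Appendix F shows that
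$$K\log(1+N^2P)\ \ge\ \frac N2\log\frac1{36\,\Delta_1(K,P)}-\log\Big(\frac N2+1\Big). \tag{2}$$
At $P=200$, excess distortion $0.01$ takes one use without outage. It takes $\Omega(N/\log N)$ uses if one sensor may fail.

## VI. Conclusion

In a large network of generic Gaussian sensors, remaining optimal after two outages costs about half as much as sending all the data, and further outages cost nothing more. The exact cost between the two regimes of Theorem 3 remains open, as does the case $t=1$ with $1<M<N$. There we have only the bounds above. We have not optimized the constant $9$. Method 2 is asymptotic, and we make no claim about its performance at practical powers.

## Appendix

### A. Proof of Lemma 1

Assign at most $\lceil G/K\rceil$ digits to each channel use. A sensor reads them as an integer in base $NQ$ and sends $U$ times that integer. The sum has no carries. Rounding recovers it unless a noise sample has magnitude at least $U/2$, which proves the first claim.

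For the second, let $\delta\to0$ and $U=\log(1/\delta)$. Each sensor clips the entries of $F_nX_n$ to $[-U,U]$, adds $U$, and quantizes with step $\delta$. This takes $G=(1+o(1))kU/\log Q$ digits. The router removes the known offsets and clips its output to $[-NU,NU]$.

Clipping at a sensor and channel errors have probability $\exp(-\Omega(U^2))$. By Cauchy–Schwarz they contribute $o(\delta^2)$ to the mean square error, which is therefore $O(\delta^2)$. Finally,
$$K\log P=(1+o(1))\,k\,\frac{\log NQ}{\log Q}\,\log\delta^{-2},$$
and $Q$ can be arbitrarily large. ∎

### B. Proof of Theorem 2

Increasing $C_{00}$ changes no $\mu_T$, so we may assume that $C_{00}\notin\mathbb F$ as well.

**What the router needs.** Let $x^{(n)}\in\mathbb R^{d+1}$ hold $X_n$ in the coordinates of sensor $n$ and zeros elsewhere. Put $y^{(n)}=C^{-1}x^{(n)}$ and $y=\sum_{n\notin T}y^{(n)}$. Let $\mathcal I$ consist of the index $0$ and the coordinates of $T$. Gaussian conditioning gives
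$$\mathbb E[(V,X_T)\mid X_{T^c}]=-\big((C^{-1})_{\mathcal I\mathcal I}\big)^{-1}y_{\mathcal I}.$$
It therefore suffices to estimate $y_a$ for each $a\in\mathcal I$. For such $a$ we have $(Cy)_a=0$, that is,
$$C_{aa}y_a=-\sum_{b\ne a}C_{ab}y_b. \tag{3}$$

**Frequencies.** Fix $\epsilon>0$. Let $\Gamma_k\subset\mathbb F$ be the additive group generated by the monomials of degree at most $k$ in the off-diagonal entries of $C$. It is free abelian, and its rank is positive and polynomially bounded in $k$. Hence, for some $k$, the groups $\Gamma_k$ and $\Gamma_{k+1}$ have bases $\alpha_1,\dots,\alpha_r$ and $\beta_1,\dots,\beta_s$ with $s\le(1+\epsilon)r$.

Each $\alpha_i$, and each $\alpha_iC_{ab}$ with $a\neq b$, is an integer combination of the $\beta_l$. Let $\kappa$ bound the $\ell_1$ norms of these combinations. Put $\eta=d\kappa N/Q$, and fix $Q$ so large that
$$7\eta<1,\qquad \log NQ\le(1+\epsilon)\log\frac1{7\eta}.$$

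Since $C_{aa}\notin\mathbb F$, the $2r$ numbers in $\mathcal G_a=\{\alpha_i,\ C_{aa}\alpha_i:i\le r\}$ are linearly independent over $\mathbb Q$. By the Kronecker–Weyl theorem, the flow $\sigma\mapsto(\sigma\gamma)_{\gamma\in\mathcal G_a}$ is equidistributed modulo one. So there is a $\tau$ with the following property. For every $a$ and every $\tau'\ge\tau$, a uniform $\sigma\in[0,\tau']$ satisfies
$$\Pr\big[\|\sigma\gamma\|_{\mathbb T}\le3\eta\text{ for all }\gamma\in\mathcal G_a\big]\le(7\eta)^{2r}. \tag{4}$$

**Multipliers.** Let $\delta\to0$, and put
$$U=\log\frac1\delta,\qquad J=\left\lceil\frac{(1+\epsilon)U}{2r\log(1/(7\eta))}\right\rceil .$$
Draw $\lambda_1,\dots,\lambda_J$ independently and uniformly from $[0,\tau/\delta]$. Fix $a$ and a real $\nu$ with $|\nu|\ge\delta$. By (4), the probability that $\|\lambda_j\gamma\nu\|_{\mathbb T}\le3\eta$ for all $j$ and all $\gamma\in\mathcal G_a$ is at most $(7\eta)^{2rJ}\le\delta^{1+\epsilon}$.

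The set $\{\delta\le|\nu|\le2U\}$ has a net of mesh $\eta\delta/(\tau\max|\gamma|)$ with $O(U/\delta)$ points. Moving to the nearest net point changes each $\lambda_j\gamma\nu$ by at most $\eta$. By a union bound, for small $\delta$ we can fix the $\lambda_j$ so that, for every $a$,
$$\delta\le|\nu|\le2U\quad\Longrightarrow\quad\max_{j,\ \gamma\in\mathcal G_a}\|\lambda_j\gamma\nu\|_{\mathbb T}>2\eta. \tag{5}$$

**Encoding and decoding.** Sensor $n$ uses Lemma 1 to send the $G=(d+1)sJ$ digits
$$\big\lfloor Q\,\{\lambda_j\beta_l\,y^{(n)}_b\}\big\rfloor,\qquad j\le J,\quad l\le s,\quad 0\le b\le d,$$
where braces denote the fractional part. These digits do not depend on $T$.

The digit sums give every $\lambda_j\beta_ly_b$ modulo one, to within $N/Q$. For $a\in\mathcal I$, integer combinations of these and equation (3) give every $\lambda_j\gamma y_a$, $\gamma\in\mathcal G_a$, modulo one to within $\eta$. The router outputs the least $\hat y_a\in[-U,U]$ that matches all these values to within $\eta$, or $0$ if there is none.

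If the digit sums are correct and $|y_a|\le U$, then (5) forces $|\hat y_a-y_a|<\delta$. The remaining event has probability $\exp(-\Omega(U^2))$. As in Appendix A, the excess distortion is $O(\delta^2)$. The power satisfies
$$K\log P=2G\log NQ+o(U)\le(1+\epsilon)^3\,\frac{d+1}2\,\log\delta^{-2}+o(U).$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎

### C. Two properties of almost every source

**Lemma 2.** For almost every source and every set $A$ of $v$ sensors, the vectors $a_T$ with $T\subseteq A$ and $|T|\le t$ span a space of dimension $\rho(v)$.

*Proof.* The dimension is clearly at most $\rho=\rho(v)$, and we may assume $\rho\ge1$. The $a_T$ are rational functions of $(\Theta,w)$, so it suffices to exhibit one source that attains $\rho$.

Let $s$ be the least integer with $\sum_{j=1}^s\binom vj\ge\rho$, so that $s\le t$. Give weight $1$ to each nonempty subset of $A$ of size less than $s$. Give equal weights, at most $1$, to the subsets of size $s$ so that the total is $\rho$. If each set divides its weight equally among its members, each sensor receives $\rho/v\le M$.

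By integrality of network flows, there is a family $\mathcal T$ of $\rho$ nonempty subsets of $A$, each of size at most $s$, with two properties:

- $\mathcal T$ contains all nonempty subsets of size less than $s$.
- Each $S\in\mathcal T$ has a chosen member $n(S)$, and no sensor is chosen more than $M$ times.

Give each $S\in\mathcal T$ its own coordinate $i(S)$ of sensor $n(S)$. When $|S|\ge2$, join $i(S)$ to $i(S\setminus\{n(S)\})$. This defines a forest whose roots correspond to singletons. The path from $i(S)$ to its root visits exactly the sensors of $S$.

Let $w$ be the indicator of the roots. Let $\Theta$ be the identity minus a small positive multiple of the adjacency matrix. The Neumann series of $\Theta_{TT}^{-1}$ counts, with positive weights, the walks that stay in the coordinates of $T$. Hence the $i(S)$ entry of $a_T$ is positive if $S\subseteq T$ and zero otherwise. With $S,T\in\mathcal T$ ordered by size, these entries form a nonsingular triangular matrix. ∎

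Now assume $u\le N$. Fix $q=\lfloor N/u\rfloor$ disjoint groups $A_1,\dots,A_q$ of $u$ sensors each. Put $p=uM$ and $D=d-1$, so that
$$|D-pq|\le p. \tag{6}$$
Define
$$B_iz=\big(z_{A_i},(\Theta z)_{A_i}\big)\in\mathbb R^{2p}.$$

**Lemma 3.** For almost every source the following holds. Let $E$ be any subspace of $w^\perp$, and put $e=\dim E$, $k_i=\dim B_iE$ and $k=\sum_ik_i$. Then
$$e\,(2pq-D-k+e)\le2\sum_{i=1}^qk_i(2p-k_i). \tag{7}$$

*Proof.* Introduce a dummy variable $\omega$, and let
$$\tilde\Theta=\begin{pmatrix}\omega&w^\top\\ w&\Theta\end{pmatrix}$$
range over all symmetric matrices of order $d+1$. Fix subspaces $H_i\subseteq\mathbb R^{2p}$ of dimensions $k_i$, and let
$$E_H=\{z\in w^\perp:B_iz\in H_i\text{ for all }i\}.$$
We identify $E_H$ with the set of $\tilde z\in\mathbb R^{d+1}$ satisfying
$$\tilde z_0=0,\qquad(\tilde\Theta\tilde z)_0=0,\qquad\big(\tilde z_{A_i},(\tilde\Theta\tilde z)_{A_i}\big)\in H_i\ \text{ for all }i.$$
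Thus $E_H=\ker(\Psi_0+\Psi_1\tilde\Theta)$, where $[\Psi_0\ \Psi_1]$ depends only on the $H_i$ and has $2+2pq-k$ independent rows.

Suppose that this kernel has dimension $e$. Then the left kernel has dimension $e'=2pq-D-k+e$. The map $\Psi_1^\top$ is injective on the left kernel, because there $\ell^\top\Psi_1=0$ would also force $\ell^\top\Psi_0=0$. Let $E'$ be its image, which has dimension $e'$.

Consider a smooth curve of matrices $\tilde\Theta$ along which $\dim E_H=e$. Each kernel vector extends smoothly along the curve. Differentiating $(\Psi_0+\Psi_1\tilde\Theta)\tilde z=0$ and applying a left kernel vector shows that the velocity, viewed as a symmetric bilinear form, vanishes on $E'\times E_H$. If $f=\dim(E'\cap E_H)$, this imposes
$$ee'-\binom f2\ge\frac{ee'}2$$
independent linear conditions. So the semialgebraic set $\{\tilde\Theta:\dim E_H=e\}$, a finite union of smooth manifolds, has codimension at least $ee'/2$.

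The tuples $(H_i)$ form a product of Grassmannians of dimension $\sum_ik_i(2p-k_i)$. The union of a semialgebraic family has dimension at most the dimension of the base plus the largest dimension of a fiber [19]. Therefore, if $(e,k_1,\dots,k_q)$ violates (7), the matrices with $\dim E_H=e$ for some $(H_i)$ form a null set. Discard these finitely many null sets, none of which depends on $\omega$.

Given $E$, take $H_i=B_iE$. Then $E\subseteq E_H$, and (7) holds with $\dim E_H$ in place of $e$. The left side of (7) is increasing in $e$ wherever it is positive, so (7) holds for $E$ too. ∎

**Corollary 1.** Let $q\ge9$ and $\theta=D/(2pq)$. For almost every source, every subspace $E\subseteq w^\perp$ satisfies
$$\dim E\le\theta\sum_i\dim B_iE,$$
and each $B_i$ maps $w^\perp$ onto $\mathbb R^{2p}$.

*Proof.* Put $x=k/(2pq)\in[0,1]$, and suppose that $e>\theta k=Dx$. Then
$$2pq-D-k+e>(2pq-D)(1-x)\ge0.$$
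By (6) and $q\ge9$,
$$D(2pq-D)=p^2q^2-(D-pq)^2\ge p^2(q^2-1)\ge8qp^2 .$$
So the left side of (7) strictly exceeds $8qp^2x(1-x)$. By concavity the right side is at most $8qp^2x(1-x)$, a contradiction. Taking $E=w^\perp$ now gives $k\ge2pq$, which proves surjectivity. ∎

### D. Proof of Theorem 3

Fix a code of block length $m$ with excess distortion at most $\Delta$. Put $Y=Y_\emptyset$ and $L=\frac m2\log(1/\Delta)$. Linear maps act on blocks sample by sample, and implied constants depend only on the source. The received power per use is at most $1+N^2P$, so
$$I(X;Y)\le\frac{mK}2\log(1+N^2P). \tag{8}$$
A bound of the form $I(X;Y)\ge rL-O(m)$ therefore proves $R_t\ge r$.

**Lemma 4.** Let $W$ and $\xi\in\mathbb R^k$ be linear functions of $X$, where $W$ includes $X_A$ and $\operatorname{Cov}(\xi\mid W)$ is nonsingular. Suppose that each entry of $\xi$ is a linear combination of entries of $W$ and of the $\mu_T$ with $T\subseteq A$, $|T|\le t$. Then
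$$I(\xi;Y\mid W)\ge kL-O(m).$$

*Proof.* For $T\subseteq A$, the signal $Y_T=Y-\sum_{n\in T}g_n(X_n)$ is a function of $(Y,W)$. Applying the decoders for these patterns estimates $\xi$ with mean square error $O(\Delta)$ per sample. Gaussians maximize entropy for a given second moment, so $h(\xi\mid Y,W)\le-kL+O(m)$. On the other hand, $h(\xi\mid W)$ is $m$ times a finite constant. ∎

**Part 1.** Let $|A|=v$ and $W=X_A$. For $T\subseteq A$, the coefficient vector of $\mu_T$ on $A^c$ is
$$w_{A^c}-\Theta_{A^cA}(a_T)_A .$$
The $a_T$ depend only on $(\Theta_{AA},w_A)$, and $a_\emptyset=0$. By Lemma 2, for almost every choice of $w_{A^c}$ and $\Theta_{A^cA}$, these vectors have rank $\min\{\rho(v)+1,(N-v)M\}$. Apply Lemma 4 with $\xi$ consisting of the $\mu_T$ from a maximal independent subfamily.

**Part 2.** For $v=N-1$ this rank is $\min\{\Lambda_t,M\}$. When $M\ge\Lambda_t$ it matches Theorem 1.

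**Part 3.** The upper bound is Theorem 2. For the lower bound we use the following result, which combines the finiteness criterion of [16] with the duality in [17, Theorem 2.1].

> Let $B_1,\dots,B_q$ be surjective linear maps on a Euclidean space $\mathcal H$, and let $\theta>0$. Suppose that $\dim E\le\theta\sum_i\dim B_iE$ for all subspaces $E$, with equality for $E=\mathcal H$. Then there is a finite $\kappa_0$ such that $h(\zeta)\le\theta\sum_ih(B_i\zeta)+\kappa_0$ for every random $\zeta\in\mathcal H$ with finite entropy and finite second moment.

By Corollary 1, it applies with $\mathcal H=w^\perp$.

Put $\mu=\mu_\emptyset$ and $\zeta=X-\mathbb E[X\mid\mu]$. Each sample of $\zeta$ is a nondegenerate Gaussian vector in $w^\perp$, and $\zeta$ is independent of $\mu$. By (8), all conditional entropies below are finite.

Apply the inequality to each sample of $\zeta$, conditioned on $Y$, $\mu$ and the earlier samples of $\zeta$. Sum over the samples, using the chain rule and the fact that conditioning reduces entropy. This gives
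$$h(\zeta\mid Y,\mu)\le\theta\sum_ih(B_i\zeta\mid Y,\mu)+m\kappa_0 .$$
The corresponding entropies conditioned on $\mu$ alone are $m$ times finite constants. Hence
$$I(X;Y\mid\mu)\ge\theta\sum_iI(B_iX;Y\mid\mu)-O(m). \tag{9}$$

By Lemma 2, the $a_T$ with $T\subseteq A_i$ span all vectors supported on $A_i$. Also $a_T^\top\Theta X=\mu-\mu_T$ by (1). So each entry of $\xi=(\Theta X)_{A_i}$ is a linear combination of these $\mu_T$. With $W=(X_{A_i},\mu)$, the matrix $\operatorname{Cov}(\xi\mid W)$ is nonsingular, because $B_i$ is surjective on $w^\perp$. Lemma 4 gives
$$I(B_iX;Y\mid\mu)\ge I(\xi;Y\mid W)\ge pL-O(m).$$
Lemma 4 with $A=\emptyset$ also gives $I(\mu;Y)\ge L-O(m)$. Adding this to (9), we obtain
$$I(X;Y)\ge(1+\theta pq)L-O(m)=\frac{d+1}2L-O(m).$$

**Part 4.** Lemma 4 also holds on orthogonal channels, where an outage is simulated by discarding outputs. Take $A=[N]\setminus\{n\}$. Given $X_A$, only the channel of sensor $n$ carries information about $X$. The rank computed in part 2 then gives
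$$\min\{\Lambda_t,M\}\,L-O(m)\le I(X;Y\mid X_A)\le\frac{mK}{2N}\log(1+P).$$
This matches Theorem 1. ∎

### E. Proof of Theorem 4

Put $\Phi_T(x)=\sum_{n\notin T}\phi_n(x_n)$, and suppose that for every $|T|\le t$, the form $c_T^\top x$ is almost everywhere a function of $\Phi_T(x)$.

All the $\Phi_T$ are $C^1$ on a common product of open sets, and each has locally constant rank on an open dense subset of it. Choose $x^*$ in all these subsets. By the constant rank theorem, there are $C^1$ coordinates near $x^*$ in which the fibers of $\Phi_T$ are parallel affine slices. By Fubini's theorem and continuity, $c_T^\top x$ is constant on each slice. Therefore
$$c_T\perp\ker\Phi_T'(x^*).$$

Let $E=\ker\Phi_\emptyset'(x^*)$. Then $E\subseteq w^\perp$ and $e=\dim E\ge d-K$.

Suppose that $z\in E$ and $z_{A_i}=0$. By additivity, $z\in\ker\Phi_T'(x^*)$ for every $T\subseteq A_i$. So (1) gives $a_T^\top\Theta z=0$ for all such $T$ with $|T|\le t$, and Lemma 2 gives $(\Theta z)_{A_i}=0$. Thus $B_iz$ is determined on $E$ by $z_{A_i}$, and $k_i\le p$.

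Now (6) and (7) give $e(e-p)\le2qp^2$. It follows that
$$d-K\le e\le p\big(1+\sqrt{2q}\big)\le M\big(u+\sqrt{2uN}\big),$$
contrary to the hypothesis. ∎

### F. Proofs of Theorem 5 and inequality (2)

*Theorem 5.* The converse is an entropy version of zero forcing on a path [20]. By (1),
$$(\Theta X)_n=\frac{\Theta_{nn}}{w_n}\big(\mu_\emptyset-\mu_{\{n\}}\big).$$
Since $\Theta$ is tridiagonal and $\Theta_{n,n+1}\neq0$, the variable $X_{n+1}$ is a linear combination of $X_1,\dots,X_n$, $\mu_\emptyset$ and $\mu_{\{n\}}$. Lemma 4 gives
$$I(X_{n+1};Y\mid X_1,\dots,X_n)\ge L-O(m).$$
Summing over $n<N$ yields $R_t\ge N-1$.

For the upper bound, let $z_n=1/w_n$ for $n<N$ and $z_N=-(N-1)/w_N$. Let $F$ be an $(N-1)\times N$ matrix with kernel $\mathbb Rz$ and columns $F_n$. Since $w^\top z=0$, the vector $FX$ determines $\mu_\emptyset$ linearly. Since $z$ has no zero entry, every proper subset of the columns is independent. So for $T\ne\emptyset$, the sum $\sum_{n\notin T}F_nX_n$ determines $X_{T^c}$ linearly. Lemma 1 gives $R_t\le N-1$. ∎

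*Inequality (2).* Here $\Theta_{nn}=2$, and (1) gives
$$X_{\pi(n)}=2\mu_\emptyset-4\mu_{\{n\}}-2X_n .$$
Let $A$ contain one sensor from each pair. As in Lemma 4, every coordinate of $X_{A^c}$ can be estimated from $(Y,X_A)$ with mean square error at most $36\Delta$. The conditional covariance of $X_{A^c}$ given $X_A$ is $(I+\mathbf 1\mathbf 1^\top)^{-1}$, of order $N/2$, and its determinant is $1/(N/2+1)$. Hence
$$\frac2m\,I(X;Y)\ge\frac N2\log\frac1{36\Delta}-\log\Big(\frac N2+1\Big).$$
Combining this with (8) proves (2). ∎
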